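# How Much Can a Curriculum Help Local SGD? Tight Bounds for Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum in federated learning makes the disagreement between clients change during training. Vahidian et al. modeled this as Local SGD with zero-sum gradient biases of varying size, and stated an error bound for strongly convex objectives. We determine the worst-case error in this model up to universal constants. The result holds for every schedule of biases, noise levels, round lengths and stepsizes up to $1/L$. It covers convex clients, nonconvex clients, and biases with no regularity. With multiplicative noise, the bounds also match up to a factor of two in the strong convexity parameter. The characterization corrects the earlier bound and lets us rank curricula. For convex clients and a small constant stepsize, easy-to-hard is the best order inside a round and the worst order across rounds, up to constants. If stepsizes are retuned, any order of the rounds matches the best one after a doubly logarithmic number of passes, and this number is sharp.

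## 1. Introduction

Curriculum learning presents easy examples before hard ones [2], and its benefits depend strongly on the setting [3]. Vahidian et al. [1] observed gains in federated learning from ordering both the data of a client and the clients themselves. To explain them, they gave each client a gradient bias that grows with difficulty and sums to zero over the participating clients. Their main theorem bounds the distance of the final model from the minimizer of a strongly convex objective.

An upper bound cannot show that one order is better than another. That requires a matching lower bound for each schedule. The sharpest analyses of Local SGD that we know [6, 8–11] keep the heterogeneity and noise levels fixed and study particular stepsize rules, so they do not supply one.

**Contributions:** We prove matching bounds for every schedule and use them to answer four questions.

**Q1:** *What is the worst-case error of a given curriculum with given stepsizes?*

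**Q2:** *Should a client process its easy data first?*

**Q3:** *Should the server call on easy clients first?*

**Q4:** *Can the stepsizes compensate for a bad order?*

Our findings are as follows.

- The error is, up to universal constants, a sum of three explicit terms. One of them disappears when the client losses are strongly convex and smooth (Section 3).
- Inside a round, easy-to-hard is optimal up to a constant for convex clients. For noiseless nonconvex clients we find the sharp factor it can lose (Section 4).
- Across rounds, easy-to-hard is the worst order for a constant stepsize (Section 5.1).
- After retuning, a bad order costs at most $O(\log\log(R/\varepsilon))$ passes, and can cost that many. Here $R$ is the initial distance and $\varepsilon$ the target error (Section 5.2).

All proofs are in the Supplementary Document.

## 2. Curriculum Components

**The algorithm:** The steps $n=0,\dots,N-1$ are divided into consecutive rounds $I_1,\dots,I_T$ of arbitrary lengths. Each round has $Q\ge2$ participating clients, labeled $k=1,\dots,Q$. They start from a common point and perform

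$$\theta_k^{n+1}=\theta_k^n-\alpha_n\big(\nabla f(\theta_k^n)+b_k^n(\theta_k^n)+\xi_k^n\big),\qquad 0\le\alpha_n\le 1/L.$$

At the end of a round, all iterates are replaced by their mean. We write $\hat\theta^n$ for the mean at time $n$.

**The difficulty:** We use the model of [1] and also let the noise level vary.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. Its minimizer satisfies $\|\hat\theta^0-\theta^*\|\le R$. The biases are measurable, and for all $\theta$,

$$\sum_k b_k^n(\theta)=0,\qquad \|b_k^n(\theta)\|^2\le B_n .$$

Given the past, $\xi_1^n,\dots,\xi_Q^n$ are independent and centered, with

$$\mathbb E\|\xi_k^n\|^2\le\sigma_n^2+M\|\nabla f(\theta_k^n)+b_k^n(\theta_k^n)\|^2 .$$

We study two classes of instances.

- In the *general class* $\mathsf G$, each $b_k^n$ is $\tau_n$-Lipschitz, where $\tau_n\in[0,\infty]$. The value $\tau_n=\infty$ imposes no condition and gives the setting of [1].
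- In the *convex-client class* $\mathsf C$, each $\nabla f+b_k^n$ is the gradient of a $\mu$-strongly convex, $L$-smooth function.

For fixed parameters and schedules, $\mathcal E_{\mathsf G}$ and $\mathcal E_{\mathsf C}$ denote the supremum of $(\mathbb E\|\hat\theta^N-\theta^*\|^2)^{1/2}$ over the class, in any finite dimension. We take $M=0$ except in Theorem 2.

**The weights:** With $P_N=1$ and $\infty\cdot0=0$, put

$$P_n=\prod_{m=n}^{N-1}(1-\mu\alpha_m),\qquad a_n=\alpha_nP_{n+1},\qquad z_n=a_n\sqrt{B_n},\qquad s_n=a_n\sigma_n,$$

$$\gamma_n=\frac{(L-\mu)\alpha_n}{1-\mu\alpha_n}\le L\alpha_n\le1,\qquad \ell_n=\frac{\tau_n\alpha_n}{1-\mu\alpha_n}.$$

**The drift:** For a set $A$ of steps, let

$$D(A)=\sum_{m\in A}z_m+\Big(\sum_{m\in A}s_m^2\Big)^{1/2}.$$

For $n\in I_t$, set $D_n=D(\{m\in I_t:m<n\})$ and $D_n^+=D(\{m\in I_t:m\le n\})$.

**The window:** A step $n\in I_t$ lies in the *window* of its round if $\sum_{m\in I_t,\,m>n}\gamma_m<1$. Let $W$ be the union of the windows. Each window is a final segment of its round. Its mass $\sum\gamma_n$ is less than $2$, and is at least $1$ unless the window is the whole round.

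## 3. Theoretical Analysis and Convergence Guarantees

Define

$$\Lambda=\Big(P_0^2R^2+\frac1Q\sum_n s_n^2\Big)^{1/2},\qquad \Psi=\sum_n\min\{z_n,\ \ell_nD_n\},$$

$$\Phi=\max\Big\{\sum_{n\in W}\gamma_nD_nx_n\ :\ 0\le x_n\le1,\ \sum_{n\in W}\gamma_nx_n^2\le1\Big\}.$$

**Theorem 1.** *For all parameters and schedules,*

$$\max\Big\{\Lambda,\frac{\Phi}{320},\frac{\Psi}{35}\Big\}\le\mathcal E_{\mathsf G}\le\Lambda+3\Phi+\Psi,$$

$$\max\Big\{\Lambda,\frac{\Phi}{320}\Big\}\le\mathcal E_{\mathsf C}\le\Lambda+3\Phi .$$

*The lower bounds hold even if all biases are required to be gradient fields.*

The term $\Lambda$ is the worst-case error of fully synchronized SGD. The term $\Psi$ arises because the biases cancel at a common point, while the clients evaluate them at different points.

The term $\Phi$ is the error that the curvature of $f$ produces from the drift. If $D_n=D$ on a part of $W$ of mass $\Gamma$ and vanishes on the rest, then $\Phi=D\min\{\Gamma,\sqrt\Gamma\}$. A short hard phase therefore accumulates linearly, and a long one accumulates like noise. Neither a sum of drifts nor the usual sum of squared drifts is tight for all curricula.

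The next theorem covers the full hypotheses of [1, Theorem 1]. Its stepsize condition is weaker than the condition $\alpha_n\le1/((12+8M)L)$ used there.

**Theorem 2.** *Let $M\ge0$, $\tau_n=\infty$ and $\alpha_n\le1/((1+8M)L)$. Let $\Psi^\infty$ be the sum of $z_n$ over the steps that are not first in their round. Let $\mathcal F(\mu')$ be $\Lambda+\Phi+\Psi^\infty$, computed with $\mu'$ in place of $\mu$ and $\sigma_n^2+2MB_n$ in place of $\sigma_n^2$. Then*

$$\mathcal E_{\mathsf G}\le42\,\mathcal F(\mu/2).$$

*If $\alpha_n(B_n+\sigma_n^2)>0$ at the first step of every round, then also $\mathcal E_{\mathsf G}\ge\mathcal F(\mu)/712$.*

**Comparison with the earlier bound.** In [1, Theorem 1], every bias and noise term is divided by $Q$. For $R=0$, that bound tends to zero as $Q\to\infty$. Since $\Phi$ and $\Psi$ do not depend on $Q$, it cannot hold as stated, and Theorem 2 replaces it. The earlier bound also adds up the errors of all steps without discounting, so it diverges for constant schedules as $N\to\infty$. Ours stays bounded.

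For constant schedules, Theorem 1 has a closed form. We write $\asymp$ for equality up to universal constants.

**Corollary 1.** *Suppose that all rounds have $J\ge2$ steps, that $\alpha,B,\sigma,\tau$ are constant, that $L\ge2\mu$, and that $\mu\alpha J\le1\le\mu\alpha N$. With $\delta=\alpha J\sqrt B+\alpha\sigma\sqrt J$,*

$$\mathcal E_{\mathsf G}^2\asymp(1-\mu\alpha)^{2N}R^2+\frac{\alpha\sigma^2}{\mu Q}+\min\Big\{\frac L\mu,\frac1{\mu\alpha J}\Big\}\delta^2+\frac{\min\{B,\tau^2\delta^2\}}{\mu^2}.$$

*The same holds for $\mathcal E_{\mathsf C}^2$ without the last term.*

Take $\alpha=(\log N)/(\mu N)$ when this is admissible. For convex clients, the bias term is then $\min\{L/\mu,T\}\,B/(\mu^2T^2)$ up to logarithms. The bound of [6, Theorem 3], converted to squared distance, has $L/\mu$ in place of the minimum.

## 4. Curriculum on Data

Suppose each round has a list of difficulty pairs $(B,\sigma)$ that can be sorted so that both entries are nondecreasing. We call the sorted order *easy-to-hard*. Below, $C$ denotes a universal constant.

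**Theorem 3.** *Let all rounds have $J\ge2$ steps, with a constant stepsize satisfying $\mu\alpha J\le1$. Consider all ways to order the steps inside the rounds.*

1. *The easy-to-hard order minimizes $\mathcal E_{\mathsf C}$ up to a factor $C$.*
2. *If there is no noise and $\tau$ is constant, it minimizes $\mathcal E_{\mathsf G}$ up to a factor $C(1+\tau\alpha)$. This factor is sharp up to a constant.*

The gain can be unbounded. Take $R=\sigma=0$ and one biased step per round. The error is zero when that step comes last, and positive when it comes first.

## 5. Curriculum on Clients

A curriculum on clients changes the order of whole rounds. Both results of this section hold for $\mathsf G$ and for $\mathsf C$.

### 5.1 Effect of order under a constant stepsize

**Theorem 4.** *Let $\alpha$, $\tau$ and the round length be constant. Give each round one difficulty pair $(B,\sigma)$ from a list that can be sorted as above. Among all orders of the rounds, hard-to-easy minimizes the worst-case error and easy-to-hard maximizes it, both up to a factor $C$.*

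Theorems 3 and 4 point in opposite directions. Inside a round, an early bias separates the clients for all the remaining steps. Across rounds, an early error has more time to contract.

### 5.2 Effect of retuning the stepsizes

Now let the rounds have arbitrary lengths and parameters. A *pass* runs each round once.

**Theorem 5.** *Suppose that one pass, in some order and with some stepsizes, has worst-case error at most $\varepsilon\in(0,R/2]$. Then any other order reaches error $C\varepsilon$, with suitable stepsizes, in at most*

$$1+\log_{3/2}\log_2(R/\varepsilon)$$

*passes. Conversely, for every fixed $C_0\ge1$, there are examples with $R/\varepsilon\to\infty$ in which the easy-to-hard order needs $\log_3\log_2(R/\varepsilon)-O(1)$ passes to reach $C_0\varepsilon$, for any stepsizes in $[0,1/L]$.*

## 6. Conclusion

We characterized the worst-case error of Local SGD under arbitrary schedules of zero-sum biases, and used the result to rank curricula on data and on clients. The results concern the final distance to the minimizer of a strongly convex global objective. The hard instances use biases that vary with time, as the model allows, and their dimension grows with $N$. We do not address the nonconvex theorem of [1], and our worst-case rankings make no claim about its experiments on neural networks.

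# Supplementary Document

Section A collects tools. Section B proves Theorems 1 and 2 and Corollary 1. Section C proves the results on ordering, and Section D discusses related work.

## A. Preliminary

We use three standard facts.

- If $U$ is the gradient of a convex $\gamma$-smooth function, it is cocoercive: $\|U(x)-U(y)\|^2\le\gamma\langle U(x)-U(y),x-y\rangle$ [16, Theorem 2.1.5]. Hence $x\mapsto x-U(x)$ is nonexpansive for $\gamma\le1$.
- For a closed convex set $\mathcal K$ with projection $\Pi$, the function $\frac12\operatorname{dist}(x,\mathcal K)^2$ is convex and $1$-smooth, with gradient $x-\Pi x$.
- For independent uniform signs, $\mathbb E|\sum\pm s_m|\ge(\frac12\sum s_m^2)^{1/2}$ [17].

For nonnegative numbers, the triangle inequality gives

$$\sqrt{(y+p)^2+q}\le\sqrt{y^2+q}+p. \tag{1}$$

By induction,

$$y_{n+1}\le\sqrt{y_n^2+q_n}+p_n\ \text{ for all }n\quad\Longrightarrow\quad y_N\le\Big(y_0^2+\sum q_n\Big)^{1/2}+\sum p_n. \tag{2}$$

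Inequality (1) also gives

$$(D_n+z_n)^2+s_n^2\le(D_n^+)^2. \tag{3}$$

For a random family $V=(V_k)_{k\le Q}$, let $\bar V$ be its mean over clients and let $\operatorname{Var}V=\frac1Q\sum_k\|V_k-\bar V\|^2$. We use the seminorms

$$\mathsf m(V)=(\mathbb E\|\bar V\|^2)^{1/2},\qquad \mathsf d(V)=(\mathbb E\operatorname{Var}V)^{1/2}.$$

Suppose $V$ is determined by the past, and the $\eta_k$ are conditionally independent and centered. With $v=\frac1Q\sum_k\mathbb E\|\eta_k\|^2$,

$$\mathsf m(V+\eta)^2=\mathsf m(V)^2+\frac vQ,\qquad \mathsf d(V+\eta)^2=\mathsf d(V)^2+\Big(1-\frac1Q\Big)v. \tag{4}$$

Let $m_t$ be the first step of the window of round $t$.

**Lemma 1.** *There is $\lambda>0$ such that $x_n=\min\{1,D_n/\lambda\}$ attains the maximum defining $\Phi$. With $W_1=\{n\in W:D_n>\lambda\}$ and $W_2=W\setminus W_1$,*

$$\sum_{W_1}\gamma_n\le1,\qquad \sum_{W_1}\gamma_nD_n\le\Phi,\qquad \sum_{W_2}\gamma_nD_n^2\le\Phi^2,\qquad \sum_tD_{m_t}^2\le\Phi^2 .$$

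**Proof.** If $\sum_{n\in W,\,D_n>0}\gamma_n\le1$, take $\lambda$ below every positive $D_n$. Optimality and the first three inequalities are then immediate.

Otherwise, choose $\lambda$ by continuity so that $\sum_W\gamma_nx_n^2=1$. Each $x_n$ maximizes $D_nx-\lambda x^2/2$ on $[0,1]$. Summing with weights $\gamma_n$ proves optimality. Moreover,

$$\Phi=\sum_{W_1}\gamma_nD_n+\frac1\lambda\sum_{W_2}\gamma_nD_n^2\ \ge\ \lambda\sum_W\gamma_nx_n^2=\lambda .$$

This gives the second and third inequalities. The first holds because $x_n=1$ on $W_1$.

For the last inequality, suppose $H^2=\sum_tD_{m_t}^2>0$. A round with $D_{m_t}>0$ has window mass $\Gamma_t\ge1$. Put $x'_n=D_{m_t}/(H\Gamma_t)$ on such windows and $x'_n=0$ elsewhere. This vector is feasible. Since $D_n\ge D_{m_t}$ on the window, its value is at least $H$. ∎

## B. Convergence Theory

**Rescaled iterates.** Translate so that $\theta^*=0$, and put $X_k^n=P_n\theta_k^n$. Before any averaging, the update is

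$$X_k^{n+1}=Y_k+c_k+\eta_k,\qquad Y_k=X_k^n-U_k(X_k^n),\qquad \eta_k=-a_n\xi_k^n .$$

Writing $\theta=X/P_n$, we split the terms as follows.

- In $\mathsf G$: $U_k(X)=U(X)=a_n(\nabla f(\theta)-\mu\theta)$ and $c_k=-a_nb_k^n(\theta_k^n)$.
- In $\mathsf C$: $U_k(X)=a_n(\nabla f(\theta)+b_k^n(\theta)-b_k^n(0)-\mu\theta)$ and $c_k=-a_nb_k^n(0)$.

In both cases $U_k$ is the gradient of a convex $\gamma_n$-smooth function, $U_k(0)=0$, and $\|c_k\|\le z_n$. Put

$$e_n=\mathsf m(X^n),\quad d_n=\mathsf d(X^n),\quad r_n^2=e_n^2+d_n^2,\quad \tilde e_n=\mathsf m(Y),\quad \tilde d_n=\mathsf d(Y).$$

The final error is $e_N$, and $e_0\le P_0R$. Let $\beta_n=\min\{z_n,\ell_nD_n\}$ in $\mathsf G$, and $\beta_n=0$ in $\mathsf C$.

### B.1 Upper bounds

**Lemma 2.** *We have $d_n\le D_n$, $\ \mathsf d(Y+c)\le\min\{\tilde d_n,D_n\}+z_n$, and $\mathsf m(c)\le\beta_n$.*

**Proof.** By nonexpansiveness, in either class, $Y_k+c_k$ lies within $\|X_k^n-\bar X^n\|+z_n$ of the common point $P_{n+1}(\hat\theta^n-\alpha_n\nabla f(\hat\theta^n))$. The mean minimizes the mean squared distance, so $\mathsf d(Y+c)\le d_n+z_n$. Since $d_n=0$ at the start of a round, (3) and (4) give $d_n\le D_n$ by induction. The bound $\mathsf d(Y+c)\le\tilde d_n+z_n$ is the triangle inequality.

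In $\mathsf C$ we have $\bar c=0$. In $\mathsf G$, each $c_k$ is an $\ell_n$-Lipschitz function of $X_k^n$, and these functions sum to zero at $\bar X^n$. Thus $\mathsf m(c)\le\min\{z_n,\ell_nd_n\}$. ∎

**Lemma 3.** *We have*

$$\tilde e_n^2+\tilde d_n^2\le r_n^2,\qquad \tilde e_n\le e_n+\gamma_nd_n,\qquad \tilde e_n^2\le e_n^2+\tfrac12\gamma_nd_n^2 .$$

**Proof.** Drop the index $n$. The case $\gamma=0$ is trivial, so assume $\gamma>0$. The first bound follows from $\|Y_k\|\le\|X_k\|$. The second follows from $\|\bar X-U_k(\bar X)\|\le\|\bar X\|$ and $\|U_k(X_k)-U_k(\bar X)\|\le\gamma\|X_k-\bar X\|$.

For the third, put $G_k=U_k(X_k)$. Cocoercivity and Cauchy–Schwarz give

$$\langle\bar X,\bar G\rangle\ge\frac{\|\bar G\|^2+\operatorname{Var}G}{\gamma}-\sqrt{\operatorname{Var}X\,\operatorname{Var}G}\ge\frac{\|\bar G\|^2}{\gamma}-\frac\gamma4\operatorname{Var}X .$$

Now expand $\|\bar X-\bar G\|^2$ and use $\gamma\le1$. ∎

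**Proof of the upper bounds in Theorem 1.** Let $y_n=r_n$ for steps outside $W$. Let $y_n=e_n$ for $n\in W$ and for $n=N$.

If $n\notin W$, then $n+1$ lies in the same round. By (3), (4) and Lemmas 2 and 3,

$$\begin{aligned}y_{n+1}^2\le r_{n+1}^2&\le(\tilde e_n+\beta_n)^2+\tilde d_n^2+2D_nz_n+z_n^2+s_n^2\\&\le(y_n+\beta_n)^2+D_{n+1}^2-D_n^2 .\end{aligned}$$

If $n\in W$, then $y_{n+1}=e_{n+1}$, because $r=e$ at the start of a round. Hence $y_{n+1}^2\le(\tilde e_n+\beta_n)^2+s_n^2/Q$. We use the second bound of Lemma 3 on $W_1$ and the third on $W_2$.

By (1), the hypothesis of (2) holds with the following values.

| Step | $q_n$ | $p_n$ |
|---|---|---|
| $n\notin W$ | $D_{n+1}^2-D_n^2$ | $\beta_n$ |
| $n\in W_1$ | $s_n^2/Q$ | $\beta_n+\gamma_nD_n$ |
| $n\in W_2$ | $s_n^2/Q+\gamma_nD_n^2/2$ | $\beta_n$ |

The $q_n$ in the first row sum to $\sum_tD_{m_t}^2$. Lemma 1 now gives

$$e_N\le\sqrt{\Lambda^2+\tfrac32\Phi^2}+\Phi+\sum_n\beta_n\le\Lambda+3\Phi+\sum_n\beta_n .$$

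The proof also applies to a random starting point with $\mathbb E\|\hat\theta^0-\theta^*\|^2\le R^2$. ∎

### B.2 Lower bounds

Fix $\varsigma_k=1$ for $\lfloor Q/2\rfloor$ clients and $\varsigma_k=-1$ for as many others. If $Q$ is odd, the remaining client has $\varsigma_k=0$. Both constructions start at $\hat\theta^0=\theta^*=0$, and all random signs are independent and uniform.

**Lemma 4.** *There is an instance whose biases do not depend on $\theta$ and for which $e_N\ge\Phi/320$.*

**Proof.** Assume $\Phi>0$, and take $\lambda$ and $x_n$ from Lemma 1.

*Construction.* Assign a step $m\in I_t$ with $D_m^+>0$ to the block $i=(t,j)$ determined by $2^j\le D_m^+<2^{j+1}$. The other steps have $z_m=s_m=0$ and receive no bias or noise. Give block $i=(t,j)$ a coordinate $v_i$ and a slope $\epsilon_i=\min\{1,2^j/\lambda\}$. With one more coordinate $u$, define

$$\mathcal K=\{(u,v):|v_i|\le\epsilon_iu\text{ for all }i\},\qquad f(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}2\operatorname{dist}(\theta,\mathcal K)^2 .$$

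At a step $m$ of block $i$, take $b_k^m=-\varsigma_k\sqrt{B_m}\,\mathbf e_{v_i}$ and $\xi_k^m=\pm\sigma_m\mathbf e_{v_i}$. This instance belongs to both classes. Since $\mathcal K$ is a cone, $U(X)=\gamma_n(X-\Pi X)$.

*One step.* Let $X=(u,v)$ with $u\ge0$. The first coordinate $u'$ of $\Pi X$ minimizes $(u'-u)^2+\sum_i(|v_i|-\epsilon_iu')_+^2$ over $u'\ge0$. Therefore $u'=u+g$, where

$$g=\sum_i\epsilon_iw_i\ge0,\qquad w_i=\big(|v_i|-\epsilon_i(u+g)\big)_+ .$$

The map $X\mapsto X-U(X)$ raises $u$ by $\gamma_ng$ and moves $v_i$ by $\gamma_nw_i$ in absolute value. In particular, $u$ stays nonnegative. Since $g\ge\epsilon_iw_i$ and $\epsilon_i\le1$,

$$2g\ge\epsilon_i|v_i|-\epsilon_i^2u\qquad\text{for every }i. \tag{5}$$

Let $\langle\cdot\rangle$ denote the expectation of the average over clients. Put $A=\langle u^N\rangle$ and $\rho_i=\sum_n\gamma_n\langle w_i^n\rangle$. Server averaging preserves the mean of $u$, so

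$$A=\sum_n\gamma_n\langle g^n\rangle=\sum_i\epsilon_i\rho_i,\qquad \langle u^n\rangle\le A. \tag{6}$$

*A large coordinate.* Fix $n\in W\cap I_t$ with $D_n>0$, and let $2^j\le D_n<2^{j+1}$. The earlier steps of the round with $D_m^+<2^{j-1}$ form an initial segment whose $D$-value is at most $D_n/2$. The other earlier steps belong to the blocks $(t,j-1)$ and $(t,j)$.

The set function $D$ is subadditive. Hence for one of these two blocks, called $i(n)$, the set $S_n$ of its steps before $n$ satisfies $D(S_n)\ge D_n/4$. Its slope satisfies $x_n/4\le\epsilon_{i(n)}\le x_n$.

The coordinate $v_{i(n)}$ is zero at the start of round $t$. By time $n$, client $k$ has added to it

$$F_k=\varsigma_k\sum_{m\in S_n}z_m+\sum_{m\in S_n}\pm s_m .$$

If $\varsigma_k\ne0$, then Jensen's inequality, symmetry and the third fact of Section A give

$$\mathbb E|F_k|\ge\max\Big\{\sum_{S_n}z_m,\ \Big(\tfrac12\sum_{S_n}s_m^2\Big)^{1/2}\Big\}\ge\frac{D(S_n)}{1+\sqrt2}.$$

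At least two thirds of the clients have $\varsigma_k\neq0$, so $\langle|F|\rangle\ge D(S_n)/4$. All other changes to this coordinate come from $U$. Thus

$$\langle|v^n_{i(n)}|\rangle\ge D_n/16-\rho_{i(n)} .$$

*Summation.* Apply (5) with $i=i(n)$, and sum with weights $\gamma_n$ over the steps $n\in W$ with $D_n>0$. The steps with a given value of $i(n)$ lie in one window, so their mass is at most $2$. By (6),

$$2A\ge\sum_n\gamma_n\Big(\frac{x_nD_n}{64}-\epsilon_{i(n)}\rho_{i(n)}-x_n^2A\Big)\ge\frac\Phi{64}-2A-A .$$

Hence $e_N\ge A\ge\Phi/320$. ∎

**Lemma 5.** *There is an instance in $\mathsf G$ whose biases are gradient fields and for which $e_N\ge\Psi/35$.*

**Proof.** Take $f=\frac\mu2\|\theta\|^2$, so that $U=0$. Use a coordinate $u$, a coordinate $v_t$ for each round, and a coordinate $w_n$ for each step. Clients with $\varsigma_k=1$ receive the noise $\pm\sigma_n\mathbf e_{w_n}$. The others receive none.

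For $n\in I_t$, put

$$Z_n=\sum_{m\in I_t,\,m<n}z_m,\qquad \delta_n^2=\frac{Z_n^2}4+\sum_{m\in I_t,\,m<n}s_m^2,\qquad A_n=\tfrac12\min\{z_n,\ell_n\delta_n\}.$$

Cauchy–Schwarz gives $\delta_n\ge D_n/\sqrt5$. Let $V_t(X)=((v_t)_+,(w_m)_{m\in I_t})$. Define $\phi_n=0$ if $\delta_n=0$, and otherwise

$$\phi_n(X)=A_n\delta_n\sin\Big(\frac{u-u_n}{\delta_n}\Big)\Big(1-\exp\Big(-\frac{\|V_t(X)\|^2}{2\delta_n^2}\Big)\Big).$$

The numbers $u_n$ are chosen below. We specify the biases in rescaled form:

$$c_k(X)=\varsigma_k\Big(\frac{z_n}2\mathbf e_{v_t}+\nabla\phi_n(X)\Big).$$

If $a_n=0$, we take $b_k^n=0$.

*Admissibility.* The function $1-\exp(-\|V\|^2/2)$, its gradient and its Hessian all have norm at most $1$. The function $\phi_n$ is $C^1$, and it is $C^2$ on each side of $\{v_t=0\}$. It follows that $\|\nabla\phi_n\|\le A_n\le z_n/2$ and that $\nabla\phi_n$ has Lipschitz constant at most $2A_n/\delta_n\le\ell_n$. The biases sum to zero, so the instance is in $\mathsf G$.

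*Trajectory.* We claim that at step $n$ the following hold.

- Clients with $\varsigma_k=1$ have $v_t=Z_n/2$ and $\|V_t\|=\delta_n$. They share a deterministic $u$-coordinate, which we take as $u_n$.
- Clients with $\varsigma_k=-1$ have $v_t=-Z_n/2$ and $V_t=0$.

This is true at the start of a round, since the coordinates of that round have not yet moved. Suppose it holds at step $n$. Then $\nabla\phi_n=A_n(1-\exp(-\frac12))\mathbf e_u$ for the first group, and $\nabla\phi_n=0$ for the second. The noise enters a new coordinate with absolute value $s_n$. So the claim holds at the next step.

The first group contains at least a third of the clients. Step $n$ therefore raises the mean of $u$ by at least

$$\frac{1-\exp(-\frac12)}{6\sqrt5}\min\{z_n,\ell_nD_n\}\ge\frac1{35}\min\{z_n,\ell_nD_n\}.$$

Summing over $n$ proves the lemma. ∎

**Proof of the lower bounds in Theorem 1.** The scalar instance $f=\mu\theta^2/2$, with $\hat\theta^0=R$, no bias and noise $\pm\sigma_n$, has error exactly $\Lambda$. Lemmas 4 and 5 give the other terms. ∎

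### B.3 Multiplicative noise

**Proof of Theorem 2.** *Upper bound.* Compute all weights and rescaled iterates with $\mu/2$ and $\sigma_n^2+2MB_n$. The function $h=f-\frac\mu4\|\theta\|^2$ is $\mu/2$-strongly convex with $\nabla h(0)=0$, so $\|\nabla f\|\le2\|\nabla h\|$. The averaged second moment of $\eta$ is therefore at most $s_n^2+\nu_n$, where

$$\nu_n=\frac{8M}Q\sum_k\mathbb E\|U(X_k^n)\|^2 .$$

Since $\gamma_n\le1/(1+8M)$, cocoercivity gives

$$\tilde e_n^2+\tilde d_n^2+\nu_n\le r_n^2. \tag{7}$$

By (1) and (4), $r_{n+1}\le\sqrt{r_n^2+s_n^2}+z_n$. If $n_0$ is the first step of the round of $n$, then (2) gives

$$r_n\le e_{n_0}+D_n. \tag{8}$$

For $n\in I_t$, put

$$\omega_n=1-\prod_{m\in I_t\setminus W_1,\ m\ge n}(1-\gamma_m)^2,$$

and define $\omega_n^+$ in the same way with $m>n$. Let $y_n^2=e_n^2+\omega_nd_n^2$, $y_N=e_N$ and $y_n^*=\max_{m\le n}y_m$. The set $W_1$ meets each round in a final segment, so $\omega_n=0$ on $W_1$.

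*Steps outside $W_1$.* The map $U$ is common to all clients, so $\tilde d_n\ge(1-\gamma_n)d_n$. Together with (7), this gives

$$\tilde e_n^2+\omega_n^+\tilde d_n^2+\nu_n\le y_n^2 .$$

Consider the seminorm $(\mathsf m^2+\omega_n^+\mathsf d^2)^{1/2}$. Adding $c$ increases it by at most $z_n$. At the first step of a round we have $\bar c=0$ and $\tilde d_n=0$, so its square increases by at most $\omega_n^+z_n^2$. By (4), the noise increases its square by at most $\nu_n+s_n^2(1/Q+\omega_n^+)$.

Hence $y_{n+1}\le\sqrt{y_n^2+q_n}+p_n$, where $p_n=0$ at first steps, $p_n=z_n$ at other steps, and

$$q_n=s_n^2/Q+\omega_n^+(s_n^2+z_n^2).$$

Use $\omega_n^+\le1$ outside $W$, and $\omega_n^+\le2\sum_{m\in I_t\cap W_2,\,m>n}\gamma_m$ on $W_2$. By Lemma 1,

$$\sum_{n\notin W_1}\omega_n^+(s_n^2+z_n^2)\le\sum_tD_{m_t}^2+2\sum_{W_2}\gamma_mD_m^2\le3\Phi^2 .$$

*Steps in $W_1$.* Such a step is not first in its round, and $y_{n+1}=e_{n+1}$. From (8) and $\|U(X)\|\le\gamma_n\|X\|$,

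$$\tilde e_n\le(1+\gamma_n)y_n^*+\gamma_nD_n,\qquad \frac{\nu_n}Q\le\gamma_n(y_n^*)^2+\frac{16M\gamma_n^2D_n^2}Q .$$

Thus $y_{n+1}\le(1+2\gamma_n)\sqrt{(y_n^*)^2+q_n}+p_n$, where

$$q_n=\frac{s_n^2+16M\gamma_n^2D_n^2}Q,\qquad p_n=z_n+\gamma_nD_n .$$

We have $D_n\le z_{n_0}+\Psi^\infty+\sqrt Q\Lambda$ and $2Mz_{n_0}^2\le s_{n_0}^2\le Q\Lambda^2$. Using $8M\gamma_n\le1$ and $Q\ge2$, we get

$$16M\gamma_nD_n^2/Q\le30\Lambda^2+3(\Psi^\infty)^2 .$$

*Summation.* Divide $y_n^*$ by the product of the earlier factors $1+2\gamma_m$, $m\in W_1$, and apply (2). Since $\sum_{W_1}\gamma_n\le1$,

$$e_N\le\exp(2)\Big(\sqrt{31\Lambda^2+3\Phi^2+3(\Psi^\infty)^2}+\Phi+\Psi^\infty\Big)\le42\,\mathcal F(\mu/2).$$

*Lower bound.* Take the instances of Theorem 1 with bias bounds $B_n/2$ and noise variances $\sigma_n^2+MB_n/2$. For each step $n$, add a new plane on which $f$ is $\frac\mu2\|\cdot\|^2$. At step $n$ only, give client $k$ the additional bias

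$$\sqrt{B_n/2}\,\big(\cos(2\pi k/Q),\ \sin(2\pi k/Q)\big)$$

in that plane. These biases sum to zero. At time $n$ the iterates vanish in that plane, so $\|\nabla f+b_k^n\|^2\ge B_n/2$ at the iterates. Assumption 1 therefore holds.

The values $z_n,s_n$ of these instances are at least half those in $\mathcal F(\mu)$. The positivity hypothesis gives $\Psi=\Psi^\infty$. The maximum in Theorem 1 is at least $(\Lambda+\Phi+\Psi)/356$, which proves the claim. ∎

### B.4 Constant schedules

For constant $\alpha$ and $J$, write $\pi_t=(1-\mu\alpha)^{J(T-t)}$. If $J\ge2$ and $\mu\alpha J\le1$, then

$$\alpha\pi_t/4\le a_n\le\alpha\pi_t\quad(n\in I_t),\qquad \tau\alpha\le\ell_n\le2\tau\alpha. \tag{9}$$

**Proof of Corollary 1.** We have $\sum\pi_t\asymp\sum\pi_t^2\asymp1/(\mu\alpha J)$. Also $D_n\le\pi_t\delta$ on $I_t$, and $D_n\asymp\pi_t\delta$ on its last $\lfloor J/2\rfloor$ steps. These estimates give the stated forms of $\Lambda$ and $\Psi$.

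Those last steps make up at least a third of each window. Since $\gamma_n\asymp L\alpha$, each window has mass $\asymp\min\{1,L\alpha J\}$. Hence

$$\sum_W\gamma_nD_n^2\asymp\chi\delta^2,\qquad \chi=\min\{L/\mu,\ 1/(\mu\alpha J)\}\ge1 .$$

Cauchy–Schwarz bounds $\Phi^2$ by this sum. If $\delta>0$, a small constant multiple of $D_n/(\delta\sqrt\chi)$ is a feasible choice of $x_n$, and it gives the matching lower bound. ∎

## C. Effect of the order

**Proof of Theorem 3.** By (9), replacing $a_n$ by $\alpha\pi_t$ changes $\Lambda,\Phi,\Psi$ by at most a factor of $4$. After this replacement, $\Lambda$ does not depend on the order. The easy-to-hard order minimizes every $D_n$, and therefore minimizes $\Phi$. Theorem 1 gives part 1.

For part 2, one round contributes

$$\psi(z)=\sum_{j=1}^J\min\Big\{z_j,\ \ell\sum_{i<j}z_i\Big\}$$

to $\Psi$. The case $\ell=0$ is trivial. Suppose $0<\ell\le1$, and let $z_{(1)}\ge\dots\ge z_{(J)}$ be the sorted values.

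The function $\psi$ is superadditive and positively homogeneous. On the indicator of any set of size $m$, it equals $\sum_{j\le m}\min\{1,\ell(j-1)\}$. Decomposing $z$ into indicators of its level sets shows that every order satisfies

$$\psi(z)\ge\psi_0:=\sum_jz_{(j)}\min\{1,\ell(j-1)\}.$$

For the easy-to-hard order,

$$\psi(z)\le\ell\sum_{j\le1/\ell}\ \sum_{i>j}z_{(i)}+\sum_{j>1/\ell}z_{(j)}\le\psi_0+2\psi_0 .$$

Here we used that $j>1/\ell$ implies $j\ge2$, and so $\ell(j-1)>1/2$. If $\ell>1$, then $\psi$ lies between its value at $\ell=1$ and $\ell$ times that value. This proves the factor $C(1+\tau\alpha)$.

For sharpness, take $T=1$, $J=2$, $R=0$, $\tau\alpha=\ell_0\ge1$ and $L\alpha\le1/(2\ell_0)$. Let the two values of $\sqrt B$ be $1/\ell_0$ and $1$. The easy-to-hard order has $\Psi=\alpha$. The reverse order has $\Lambda=0$ and $\Phi,\Psi\le\alpha/\ell_0$. ∎

**Proof of Theorem 4.** At position $j$ of round $t$, each of $z_n,s_n,D_n$ equals $\pi_t$ times a nondecreasing function of the difficulty of the round. That function depends only on $j$, and $\pi_t$ is nondecreasing in $t$. By the rearrangement inequality, hard-to-easy minimizes $\Lambda$ and $\Psi$, and easy-to-hard maximizes them.

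For $\Phi$, take rounds $t<t'$ with the easier one first, and exchange them. At each position, a pair of drifts $(\pi_tx,\pi_{t'}x')$ with $x\le x'$ becomes $(\pi_tx',\pi_{t'}x)$. Both new entries lie between the old ones, and their sum is no larger. So the new pair is coordinatewise at most a convex combination of the old pair and its transposition.

As a function of $(D_n)$, the quantity $\Phi$ is convex, monotone and invariant under that transposition. Treating the positions one at a time shows that the exchange does not increase $\Phi$. Such exchanges lead from easy-to-hard to any order, and from any order to hard-to-easy. Theorem 1 completes the proof. ∎

**Proof of Theorem 5.** *Upper bound.* Index the steps in the original order, and let $K=\log_2(R/\varepsilon)\ge1$. Theorem 1 gives $\Lambda\le\varepsilon$ and $\Phi\le320\varepsilon$, and in $\mathsf G$ also $\Psi\le35\varepsilon$. In particular, $P_0\le2^{-K}$.

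Given $\vartheta\in[P_0,1)$, choose $n_*$ with $P_{n_*}\le\vartheta<P_{n_*+1}$. Set the stepsizes before $n_*$ to zero, and lower $\alpha_{n_*}$ so that $\prod_n(1-\mu\alpha_n)=\vartheta$. Run the rounds in the new order with these stepsizes.

Every new weight is at most $a_n/\vartheta$, because $\alpha_n\le a_n/\vartheta$ for $n\ge n_*$. The new drift vanishes for $n\le n_*$. For $n>n_*$, the numbers $\gamma_n,\ell_n$ and membership in $W$ are unchanged. By Theorem 1, this pass turns a root mean square error $e$ into at most

$$\vartheta e+10^3\varepsilon/\vartheta .$$

Let $k_i=(3/2)^{i-1}$, and let $m$ be the largest index with $k_m\le K$. Use $\vartheta=2^{-k_i}$ in the $i$-th pass counted from the end, for $i=1,\dots,m$. Since $\sum_{j<i}k_j=2k_i-2$, the final error is at most

$$2^{2-2k_{m+1}}R+10^3\varepsilon\sum_{i\ge1}2^{2-k_i}\le C\varepsilon .$$

*Lower bound.* Take $L=2\mu$, $R=2^K$, and $K$ rounds of one step each. Round $i$ has $B=0$ and $\sigma^2=2^i\mu^2Q$. Then $\Phi=\Psi=0$, so the worst-case error equals $\Lambda$. The order $K,\dots,1$ with $\alpha=1/L$ gives round $i$ the weight $2^{-i}/\mu$, and achieves $\Lambda\le\varepsilon:=\sqrt2$.

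Suppose that $m$ passes in the order $1,\dots,K$ achieve $\Lambda\le C_1:=\sqrt2C_0$. Every step $n$ of type $i$ then satisfies

$$P_{n+1}-P_n=\mu a_n\le C_12^{-i/2},\qquad P_n\ge P_{n+1}/2 .$$

Consider a pass that ends with $P=2^{-x}$, and put $i_0=\lceil2x+2\log_2(6C_1)\rceil$. Its steps with $i>i_0$ change $P$ by at most $3C_12^{-i_0/2}\le2^{-x-1}$ in total. The pass therefore begins with

$$P\ge2^{-x-1-i_0}\ge2^{-(3x+c)},\qquad c=2+2\log_2(6C_1).$$

Iterating from $P_N=1$ gives $P_0\ge2^{-c3^m}$. Since $P_0R\le C_1$, we obtain $c3^m\ge K-\log_2C_1$. ∎

## D. Related Work

**Local SGD.** The zero-sum bias model is due to Vahidian et al. [1], who built on the biased SGD framework of [12]. Tracking the mean iterate together with the spread of the clients is the method of [4, 5].

The closest upper bound is that of Woodworth et al. [6] for convex clients with a fixed uniform bias bound. Lemma 2 follows their use of nonexpansiveness. Patel et al. [9] obtain terms of the type $\tau^2\delta^2$ under Hessian similarity and third-order smoothness. Later work [10, 11] combines Hessian similarity with a bias bound at the optimum only, for strongly convex and convex objectives. Those problem classes differ from ours, and we do not claim to subsume their results.

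**Lower bounds.** Karimireddy et al. [7] allow the stepsize to change between rounds, at a fixed level of heterogeneity. The idea of turning drift into error with a piecewise quadratic objective appears in [6, 8]. Lemma 4 develops it into a cone with one slope for each round and each scale of the drift. The quantity $\Phi$ is the dual form of the classical norm of $L^1+L^2$ from interpolation theory [18].

**Data order.** Song et al. [13] showed for serial SGD that the better order of a clean and a noisy dataset depends on the learning rate. Zhu et al. [14] and Wen et al. [15] study data schedules jointly with batch-size and learning-rate schedules. The preference for late clean data in Theorem 4 agrees with the constant-batch-size result of [14]. These serial models have no client drift, which is the source of the opposite preference in Theorem 3.

## References

[1] S. Vahidian, S. Kadaveru, W. Baek, W. Wang, V. Kungurtsev, C. Chen, M. Shah, B. Lin. When do curricula work in federated learning? arXiv:2212.12712, 2022.

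[2] Y. Bengio, J. Louradour, R. Collobert, J. Weston. Curriculum learning. ICML, 2009.

[3] X. Wu, E. Dyer, B. Neyshabur. When do curricula work? arXiv:2012.03107, 2020.

[4] S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

[5] A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. arXiv:1909.04746, 2019.

[6] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. arXiv:2006.04735, 2020.

[7] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. arXiv:1910.06378, 2019.

[8] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. arXiv:2111.03741, 2021.

[9] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, N. Srebro. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.

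[10] K. K. Patel, A. Zindari, S. U. Stich, L. Wang. Revisiting consensus error: A fine-grained analysis of Local SGD under second-order data heterogeneity. NeurIPS, 2025.

[11] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[12] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[13] S. Song, K. Chaudhuri, A. D. Sarwate. Learning from data with heterogeneous noise using SGD. arXiv:1412.5617, 2014.

[14] Z. Zhu, X. Wang, S. Wu, J. Fu, X. Liu. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698, 2026.

[15] H. Wen, K. Luo, T. Yan, W. Chen, K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

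[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 1976.

[18] J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
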